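\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\AWGNC}{\mathrm{AWGNC}}
\newcommand{\BEC}{\mathrm{BEC}}
\newcommand{\maxfrac}{\text{\rm max-frac}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\PG}{\mathrm{PG}}

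\title{\bf Large Pseudoweight without Redundant Rows:\\
Designs, Projective Planes and Reed--Muller Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pseudocodeword redundancy of a binary $[n,k,d]$ code is at least $n-k$. We show that this lower bound is attained by most Reed--Muller codes: if $n$ is sufficiently large and $8\le d\le n/\log_2^5 n$, then the AWGNC pseudocodeword redundancy and the stopping redundancy both equal $n-k$. For Reed--Muller codes of fixed positive order, both lie between $\Omega(n\log\log n)$ and $O(n\log^4n)$. For sufficiently large $h$, the code of the projective plane $\PG(2,2^h)$ has a parity-check matrix with only $n-k=3^h+1$ rows, stopping distance $d$, and minimum AWGNC pseudoweight $d-O(d^{0.42})$. More generally, if a block-transitive $2$-design of parity checks has binary rank $r_0$ and eigenvalue bound $\Delta$, then a matrix without redundant rows achieves this bound up to a factor $1-O(\Delta\log^4n/r_0)$.
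\end{abstract}

\section{Introduction}

The performance of linear-programming (LP) decoding~\cite{FWK} depends on the parity-check matrix chosen for a code. On the additive white Gaussian noise channel (AWGNC) at high signal-to-noise ratio it is governed by the minimum \emph{pseudoweight} of the matrix~\cite{FKKR,VK-long}, which is at most the minimum distance $d$. The corresponding quantity for the binary erasure channel (BEC) is the stopping distance. The usual way to raise either quantity is to append redundant rows. The \emph{pseudocodeword redundancy} $\rho(\cC)$ is the least number of rows with which the value $d$ can be reached; for the BEC it is called the \emph{stopping redundancy}. An $[n,k,d]$ code satisfies $\rho(\cC)\ge n-k$, and the basic question is how much more is needed.

The stopping redundancy was introduced by Schwartz and Vardy~\cite{SV}, and its analogue for the binary symmetric channel by Kelley and Sridhara~\cite{KS}. Zumbr\"agel, Flanagan and Skachek~\cite{ZFS} classified codes according to whether $\rho(\cC)$ is infinite, finite but larger than $n-k$, or equal to $n-k$. They proved equality for codes of dimension $2$ and for codes with $d\le2$, and computed $\rho_{\AWGNC}$ up to length $9$. They also searched for cyclic codes that meet the eigenvalue bound of Vontobel and Koetter~\cite{VK-bound}. For these codes, which include codes of projective planes, they obtained $\rho_{\AWGNC}(\cC)\le n$. Further families with $\rho(\cC)=n-k$, built by repeating coordinates, appear in~\cite{LZGW}. For most codes $\rho_{\AWGNC}$ is infinite~\cite{ZSF}.

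For the classical geometric codes the known good matrices are highly redundant. The $n\times n$ incidence matrix of $\PG(2,2^h)$ has minimum pseudoweight $d$ (see~\cite{SmV,XF}), while $n-k$ is only about $n^{0.79}$. For the Reed--Muller code $\RM(\ell,m)$, Schwartz and Vardy proved
\[
\rho_{\BEC}\le\sum_{i=0}^{m-\ell-1}\binom{\ell+i}{i}2^i ,
\]
and this bound is $n^{3/2-o(1)}$ at rate $1/2$. Etzion~\cite{Etzion} showed that it is sharp for $\ell=m-2$ and improved it for $\ell=1$. The experiments in~\cite{SHP} show that LP decoding of short Reed--Muller codes works well when many minimum-weight checks are used.

In this paper we show that redundant rows can often be dispensed with altogether, provided that the basis of the dual code is well chosen. Logarithms are to base $2$.
\begin{itemize}
\item For large $m$ and $5\log m\le\ell\le m-3$, the code $\RM(\ell,m)$ satisfies $\rho_{\AWGNC}=\rho_{\BEC}=n-k$. So does every subcode with the same minimum distance (Corollary~\ref{cor:rm}).
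\item For all $1\le\ell\le m-2$ we have $\rho_{\AWGNC}\le\max\{n-k,\,O(d\log n\log^3d)\}$ (Theorem~\ref{thm:rm}). For fixed $\ell\ge1$ we have $\rho_{\BEC}=\Omega(n\log\log n)$, so redundant rows are necessary at low orders (Theorem~\ref{thm:lower}).
\item For large $h$, the code of $\PG(2,2^h)$ satisfies $\rho_{\BEC}=n-k$ (Theorem~\ref{thm:pg}).
\item The eigenvalue bound $\Delta$ of a block-transitive $2$-design of checks is attained asymptotically without redundant rows, whenever the rank of the design is much larger than $\Delta\log^4n$ (Theorem~\ref{thm:design}).
\end{itemize}
The matrices come from a random construction, they need not be sparse, and we do not compute the constants. The binary symmetric channel is not treated.

Several known techniques enter the proofs. Linear independence of the rows is obtained by dependent rounding in matroids~\cite{CVZ}. Large coordinates are controlled by a collision count, as for expander matrices in sparse recovery~\cite{BGIKS}. We use a separate group of rows for each scale, as is done for almost Euclidean subspaces in~\cite{GLR}. Small coordinates are handled by Maurey's empirical method~\cite{Pisier}.

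Section~\ref{sec:settings} fixes the notation. Section~\ref{sec:basic} gives the construction and its general properties. We apply it to designs and projective planes in Section~\ref{sec:designs}, and to Reed--Muller codes in Section~\ref{sec:rm}.

\section{General Settings}\label{sec:settings}

Let $\cC$ be a binary $[n,k,d]$ code with coordinate set $\cI$, and put $r=n-k$. We identify binary vectors with their supports. A parity-check matrix $\bH$ of $\cC$ is any matrix whose rows span $\cC^\perp$. For $x\in\mathbb{R}^{\cI}$ and $A\subseteq\cI$ write $x(A)=\sum_{a\in A}x_a$, and let $\one_A$ be the real indicator vector of $A$. The \emph{fundamental cone} $\cK(\bH)$ consists of the vectors $x\ge0$ with
\begin{equation}\label{eq:cone}
x_a\le x(A\setminus\{a\})\qquad\text{for every row $A$ of $\bH$ and every $a\in A$.}
\end{equation}
Its elements are the \emph{pseudocodewords}. If $x\in\cK(\bH)$ and $B>0$, then the coordinatewise truncation $\min(x,B)$ also lies in $\cK(\bH)$. For $x\ne0$ let
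\[
\w_{\BEC}(x)=|\operatorname{supp}x|,\qquad
\w_{\AWGNC}(x)=\frac{\|x\|_1^2}{\|x\|_2^2},\qquad
\w_{\maxfrac}(x)=\frac{\|x\|_1}{\|x\|_\infty}.
\]
For each of these, $\w^{\min}(\bH)$ is the minimum over $\cK(\bH)\setminus\{0\}$, and $\rho(\cC)$ is the least number of rows of a parity-check matrix with $\w^{\min}(\bH)=d$, or $\infty$ if there is none. We have~\cite{ZFS}
\begin{equation}\label{eq:chain}
r\le\rho_{\BEC}(\cC)\le\rho_{\AWGNC}(\cC)\le\rho_{\maxfrac}(\cC).
\end{equation}
A \emph{stopping set} is a nonempty set $S$ that no row meets in exactly one point. Equivalently, $\one_S$ is a nonzero pseudocodeword. The least size of a stopping set is $\w^{\min}_{\BEC}(\bH)$.

By a \emph{design of checks} for $\cC$ we mean a nonempty family $\cB\subseteq\cC^\perp$ of sets of a common size $w\ge2$, called blocks, with two properties. Every two points lie in the same number of blocks, and some group of permutations of $\cI$ preserves $\cB$ and is transitive on it. Let $r_0$ be the dimension of the binary span of $\cB$, and put
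\[
p=\frac wn,\qquad \lambda=\log\frac2p,\qquad \Delta=1+\frac{n-1}{w-1}.
\]
Then $1\le\lambda\le\log n$ and $1/p\le\Delta\le2/p$. The number $\Delta$ is the value of the eigenvalue bound of~\cite{VK-bound} for the incidence matrix of $\cB$. A uniformly random block $A$ satisfies
\begin{equation}\label{eq:design}
\Pr[a\in A]=p,\qquad \Pr[b\in A\mid a\in A]=\frac1{\Delta-1}\le p\qquad(a\ne b).
\end{equation}

For $x\ge0$ we measure the failure of~\eqref{eq:cone} by
\[
\nu(x,A)=\sum_{a\in A}\bigl(x_a-x(A\setminus\{a\})\bigr)_+=\Bigl(2\max_{a\in A}x_a-x(A)\Bigr)_+ ,
\qquad V(x)=\E_{A\in\cB}\,\nu(x,A).
\]
The two expressions for $\nu$ agree because at most one summand is positive. The function $V$ is convex, and $|V(x)-V(y)|\le p\|x-y\|_1$. The value $V(\one_S)$ is the fraction of blocks that meet $S$ exactly once.

The letter $C$ denotes absolute constants, which may change from line to line. Throughout we put $B=2^{12}$.

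\section{Basic Results}\label{sec:basic}

In this section $\cC$ is a code with a design of checks $\cB$.

\subsection{The Construction}

The following theorem is due to Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ}.

\begin{theorem}\label{thm:cvz}
Let $z$ be a nonnegative vector on the ground set of a finite matroid, with $z(Y)\le\operatorname{rank}(Y)$ for every subset $Y$. Then there is a random independent set $R$ such that, for every $Y$,
\[
\Pr[Y\subseteq R]\le\prod_{e\in Y}z_e,\qquad \Pr[Y\cap R=\varnothing]\le\prod_{e\in Y}(1-z_e).
\]
\end{theorem}

Let $\cT$ be the set of powers of two in $[1,1/p]$, so that $|\cT|\le\lambda$. A \emph{$t$-sum} is the binary sum of $t$ independent uniformly random blocks.

\begin{lemma}\label{lem:sample}
For every positive integer $M$ there are random lists $\cR_t$, $t\in\cT$, of dual codewords, with $\cR_1$ consisting of blocks, that have the following properties.
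\begin{enumerate}
\item[(a)] If $2M\lambda\le r_0$, then the words in all the lists together are linearly independent. Otherwise there are at most $M\lambda$ of them.
\item[(b)] Let $f$ be a function from subsets of $\cI$ to $[0,1]$ with $f(\varnothing)=0$. Let $X=\sum_{A\in\cR_t}f(A)$, and let $\mu$ be $M$ times the mean of $f$ on a $t$-sum. Then for all $y\ge0$,
\begin{equation}\label{eq:tails}
\Pr[X\ge2\mu+y]\le2^{-y},\qquad \Pr[X<\mu/2]\le e^{-\mu/8},\qquad \Pr[X<\mu/2-4y]\le e^{-y}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
If $2M\lambda>r_0$, let $\cR_t$ consist of $M$ independent $t$-sums.

Suppose that $2M\lambda\le r_0$. Fix $r_0$ linearly independent blocks and apply a random element of the group to them. Each image is a uniform block, and at most $\dim U$ of the images lie in a given subspace $U$. Hence a uniform block lies in $U$ with probability at most $(\dim U)/r_0$. Conditioning on all summands but one, we see that a $t$-sum lies in a nonzero subspace $U$ with probability at most $(\dim U+1)/r_0\le2(\dim U)/r_0$.

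Consider the binary matroid on the pairs $(t,A)$, where $t\in\cT$ and $A$ is a nonzero dual codeword, in which $(t,A)$ is represented by $A$. Let $z_{(t,A)}$ be $M$ times the probability that a $t$-sum equals $A$. By the preceding paragraph,
\[
z(Y)\le 2M\lambda\operatorname{rank}(Y)/r_0\le\operatorname{rank}(Y).
\]
Take $R$ from Theorem~\ref{thm:cvz} and put $\cR_t=\{A:(t,A)\in R\}$. This gives (a).

In both cases $\E e^{\theta X}\le\exp((e^\theta-1)\mu)$ for all real $\theta$. This is standard for independent samples. In the matroid case, let $X_j$ indicate that the element $j$ lies in $R$, and write $X=\sum_jf_jX_j$. Expand $e^{\theta X}$ as
\[
\prod_j\bigl(1+(e^{\theta f_j}-1)X_j\bigr)\ \ \text{if }\theta\ge0,\qquad
\prod_j\bigl(e^{\theta f_j}+(1-e^{\theta f_j})(1-X_j)\bigr)\ \ \text{if }\theta<0 .
\]
The coefficients are nonnegative, so Theorem~\ref{thm:cvz} bounds the expectation by its value for independent indicators with means $z_j$.

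Taking $\theta=\pm\ln2$ gives the first two bounds in~\eqref{eq:tails}. The third follows from the second if $\mu\ge8y$, and is trivial otherwise.
\end{proof}

The construction has three parameters: the integer $M$, a number $0<\varepsilon\le1$, and a family $\cF$ of at most $n^{2\lambda}$ subsets of $\cI$, each of size at most $2/p$, with $\varnothing\in\cF$. We put
\begin{equation}\label{eq:param}
D=Mp,\qquad \delta=\frac{\lambda^2\log n}{D},\qquad L=\Bigl\lceil\frac{\varepsilon D}{\log n}\Bigr\rceil .
\end{equation}

\begin{lemma}\label{lem:props}
If $\delta$ is below a suitable absolute constant, then with probability at least $3/4$ all of the following hold.
\begin{enumerate}
\item[(P1)] Every point lies in at least $D/2$ and at most $3D$ members of $\cR_1$.
\item[(P2)] For $t\in\cT$ and every set $U$ with $|U|\le2/p$,
\[
\sum_{A\in\cR_t}(|A\cap U|-1)_+\le Dt^2p|U|^2+C|U|\lambda\log n .
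\]
\item[(P3)] For $t\in\cT$, $F\in\cF$ and every set $T$ with $tp|T|\le1/40$, at least $Dt|T|/4$ members $A$ of $\cR_t$ satisfy $|A\cap T|=1$ and $|(A\setminus T)\cap F|\le8t$.
\item[(P4)] For every set $S$ with $|S|\le4/p$ and every $y\in[0,B]^{\cI}$ whose entries are multiples of $1/L$,
\[
V(y)\le\frac2M\sum_{A\in\cR_1}\nu(y,A)+C\bigl(1+Lp\|y-\one_S\|_1\bigr)\frac{\log n}{D}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Property (P1) follows from~\eqref{eq:tails} and a union bound over the points.

For (P2), let $W_1,W_2$ be disjoint nonempty sets. By~\eqref{eq:design}, a $t$-sum meets both with probability at most $t^2p^2|W_1||W_2|$. There are at most $(2n)^j$ such pairs of total size $j$. So with probability at least $15/16$, for every pair, the number of members of $\cR_t$ meeting both sets is at most
\[
2Dt^2p|W_1||W_2|+C(|W_1|+|W_2|)\log n .
\]
Now split $U$ repeatedly into two nearly equal parts until only singletons remain. The number of splits $(W_1,W_2)$ for which $A$ meets both parts is exactly $(|A\cap U|-1)_+$. Summed over all splits, $|W_1||W_2|$ gives $\binom{|U|}2$, and $|W_1|+|W_2|$ gives at most $\lceil\lambda\rceil|U|$. This proves (P2).

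For (P3), write a $t$-sum as $A_1+\dots+A_t$, fix $a\in T$ and an index $i$, and condition on $a\in A_i$. The expected number of other incidences between $T$ and the $t$ blocks is at most $tp|T|\le1/40$. The expectation of $\sum_j|(A_j\setminus\{a\})\cap F|$ is at most $2t$. So with conditional probability at least $1/2$ there is no other incidence and the latter sum is at most $8t$. These events are disjoint for different pairs $(a,i)$. The count in (P3) therefore has $\mu\ge Dt|T|/2$, and is too small with probability at most $e^{-D|T|/16}$. For $|T|=j\ge1$ there are at most $\lambda n^{2\lambda+j}$ triples $(t,F,T)$, so the union bound succeeds for small $\delta$.

For (P4), the number of pairs $(S,y)$ with $L\|y-\one_S\|_1=j$ is at most $(n+1)^{4/p}(2n)^j$. Apply the third bound in~\eqref{eq:tails} to $f=\nu(y,\cdot)/B$, with deviation parameter $C(1/p+j)\log n$, and sum over all pairs.
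\end{proof}

Fix lists with properties (P1)--(P4). Let $\bH$ have their members as rows, together with as few further dual codewords as are needed to span $\cC^\perp$. Then
\begin{equation}\label{eq:rows}
\text{$\bH$ has exactly $r$ rows if $2M\lambda\le r_0$, and at most $r+M\lambda$ rows otherwise.}
\end{equation}

\subsection{Pseudocodewords of the Constructed Matrix}

We first show that large coordinates contribute little to the Euclidean norm.

\begin{lemma}\label{lem:level}
Let $u\in\mathbb{R}^{\cI}$ be nonnegative, $v>0$ and $T=\{a:u_a>v\}$. Let $t\in\cT$ satisfy $tp\|u\|_1\le v/640$. Suppose that at least $Dt|T|/40$ members $A$ of $\cR_t$ meet $T$ and have $u(A\setminus T)\ge v/2$. Then
\[
|T|\,v\le\frac{C\delta}{\lambda t}\,\|u\|_1 .
\]
\end{lemma}

\begin{proof}
We may assume $K=|T|\ge1$. Note that $K\le\|u\|_1/v\le1/(640p)$. A set $U$ disjoint from $T$ can be split into at most $1+|U|/K$ parts of size at most $K$. Applying (P2) to the union of $T$ with each part gives
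\[
\sum_{A\in\cR_t,\ A\cap T\ne\varnothing}|A\cap U|\le\Gamma\,(K+|U|),\qquad \Gamma=4Dt^2pK+C\lambda\log n .
\]
Take $U=\{a:\theta<u_a\le v\}$ and integrate over $0<\theta<v$. We obtain
\[
\frac{DtKv}{80}\le\Gamma\bigl(Kv+u(\cI\setminus T)\bigr)\le\Gamma\|u\|_1\le\frac{DtKv}{160}+C\lambda\log n\,\|u\|_1 .
\]
The claim follows since $\lambda\log n/D=\delta/\lambda$.
\end{proof}

\begin{lemma}\label{lem:large}
Let $x\in\cK(\bH)$ with $\|x\|_1\le2/p$, let $F\in\cF$, and put $u=|x-\one_F|$. Then
\[
\sum_{a:\,u_a>B}u_a^2\le C\delta\|u\|_1 .
\]
\end{lemma}

\begin{proof}
Let $t\in\cT$, $v=Bt$ and $T=\{a:u_a>v\}$. As $p\|u\|_1\le4$, we have $tp\|u\|_1\le v/640$, and hence $tp|T|\le1/640$. Let $A$ be one of the rows supplied by (P3), with $A\cap T=\{a\}$. Since $u_a>1$,
\[
v<u_a\le x_a\le x(A\setminus T)\le u(A\setminus T)+8t ,
\]
so $u(A\setminus T)\ge v/2$. By Lemma~\ref{lem:level}, the entries of $u$ in $(v,2v]$ contribute at most $4v^2|T|\le C\delta\|u\|_1/\lambda$ to the sum. There are at most $\lambda$ such intervals, and they cover $(B,B/p]$, which contains every entry of $u$ above $B$.
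\end{proof}

Next we show that a bounded pseudocodeword nearly satisfies the inequalities of the whole design.

\begin{lemma}\label{lem:round}
There is an absolute constant $C_1\ge1$ with the following property. If $x\in\cK(\bH)$, $\|x\|_\infty\le B$, $\|x\|_1\le2/p$ and $|S|\le4/p$, then
\[
V(x)\le C_1\bigl(\varepsilon p\|x-\one_S\|_1+\delta/\varepsilon^2\bigr).
\]
\end{lemma}

\begin{proof}
Put $u=|x-\one_S|$ and $\eta=p\|u\|_1\le6$. Round each $x_a$ independently up or down to an adjacent multiple $y_a$ of $1/L$, so that $\E y=x$. Since $\one_S$ lies on the same grid, $\E|y_a-\one_S(a)|=u_a$ and $\operatorname{Var}y_a\le u_a/L$. For $A\in\cR_1$ we have $\nu(x,A)=0$, and therefore
\[
\E\,\nu(y,A)\le\frac2L+\sqrt{\frac{u(A)}L}\le\varepsilon u(A)+\frac3{\varepsilon L}.
\]
By (P1), $|\cR_1|\le3M$ and $\sum_{A\in\cR_1}u(A)\le3M\eta$. Taking expectations in (P4) and using the convexity of $V$, we get
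\[
V(x)\le\E V(y)\le6\varepsilon\eta+\frac{18}{\varepsilon L}+C(1+L\eta)\frac{\log n}D .
\]
Finally, \eqref{eq:param} gives $(\log n)/D\le\delta$, $1/L\le\delta/\varepsilon$ and $(L\log n)/D\le\varepsilon+\delta$.
\end{proof}

\section{The Eigenvalue Bound without Redundant Rows}\label{sec:designs}

\begin{theorem}\label{thm:design}
Let $\cC$ have a design of checks with rank $r_0$ and eigenvalue bound $\Delta$. Then $\cC$ has a parity-check matrix $\bH$ with exactly $n-k$ rows and
\[
\w^{\min}_{\AWGNC}(\bH)\ge\Delta\Bigl(1-\frac{C\Delta\log^4n}{r_0}\Bigr).
\]
\end{theorem}

\begin{proof}
We may assume that $\Delta\log^4n/r_0$ is small, since otherwise the bound is trivial for large $C$. Use the construction with $M=\lfloor r_0/(2\lambda)\rfloor$, $\varepsilon=1/(6BC_1)$ and $\cF=\{\varnothing\}$. Then $\bH$ has $r$ rows, and
\begin{equation}\label{eq:delta}
\delta\le4\Delta\log^4n/r_0 .
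\end{equation}
Let $x\in\cK(\bH)$ with $\|x\|_1=\Delta$. It suffices to show that $\|x\|_2^2\le(1+C\delta)\Delta$, so assume $\|x\|_2^2\ge\Delta$. Put
\[
\bar x=\min(x,B),\qquad S=\{a:x_a>1/2\},\qquad Z=\sum_{x_a>1}x_a(x_a-1).
\]
Then $|S|\le2\Delta\le4/p$. The assumption gives $\sum_{x_a\le1}x_a(1-x_a)\le Z$, and hence
\[
\|\bar x-\one_S\|_1\le\|x-\one_S\|_1\le3Z .
\]

If $\bar x_a\ge1$, then by~\eqref{eq:design} the mean of $\bar x(A\setminus\{a\})$ over the blocks through $a$ is at most $1$. Jensen's inequality gives $V(\bar x)\ge p\sum_a(\bar x_a-1)_+$. By Lemmas~\ref{lem:large} and~\ref{lem:round},
\[
Z\le\frac{B\,V(\bar x)}p+\sum_{x_a>B}x_a^2\le3BC_1\varepsilon Z+C\delta\Delta=\frac Z2+C\delta\Delta .
\]
Thus $\|x\|_2^2-\Delta\le Z\le C\delta\Delta$.
\end{proof}

Now let $q=2^h$, and let $\cC$ be the code whose checks are spanned by the lines of $\PG(2,q)$. It has $n=q^2+q+1$, $r=3^h+1$ and $d=q+2$; see~\cite{AK}. The lines form a design of checks with $r_0=r$ and $\Delta=d$. We use the following theorem of Weiner and Sz\H{o}nyi~\cite{WS}.

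\begin{theorem}\label{thm:ws}
Let $q>16$ be even. Suppose that exactly $N$ lines meet a set $S\subseteq\PG(2,q)$ in an odd number of points, where $N<(\lfloor\sqrt q\rfloor+1)(q+1-\lfloor\sqrt q\rfloor)$. Then there is a set $F$ that meets every line in an even number of points and satisfies $|S\triangle F|=\lceil N/(q+1)\rceil$.
\end{theorem}

\begin{theorem}\label{thm:pg}
For all sufficiently large $h$, the code $\cC$ of $\PG(2,2^h)$ has a parity-check matrix $\bH$ with $3^h+1$ rows such that
\[
\w^{\min}_{\BEC}(\bH)=d\qquad\text{and}\qquad\w^{\min}_{\AWGNC}(\bH)\ge d-O(d^{0.42}).
\]
In particular, $\rho_{\BEC}(\cC)=n-k$.
\end{theorem}

\begin{proof}
Take the matrix from the proof of Theorem~\ref{thm:design}. Since $\log3>1.58$, \eqref{eq:delta} gives $\delta=O(q^{-0.58})$. The AWGNC bound follows, and $D\ge1/\delta=\Omega(q^{0.58})$.

Suppose that $S$ is a stopping set with $|S|<d$. The pseudocodeword $\one_S$ has AWGNC pseudoweight $|S|$, so $|S|\ge d-O(q^{0.42})$. Let $n_i$ be the number of lines that meet $S$ in $i$ points. Lemma~\ref{lem:round} with $x=\one_S$ gives $n_1=nV(\one_S)=O(q^{1.42})$. Counting incidences of lines with points and with pairs of points, we find
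\[
\sum_i i(i-2)n_i=|S|(|S|-1)-|S|(q+1)<0 .
\]
Hence $\sum_{i\ge3}n_i\le n_1$, and only $O(q^{1.42})$ lines meet $S$ in an odd number of points. By Theorem~\ref{thm:ws} there is a codeword $F$ with $|S\triangle F|=O(q^{0.42})$. It is nonzero, so $|F|\ge d>|S|$, and we may choose $b\in F\setminus S$.

Each of the $q+1$ lines through $b$ contains another point of $F$. Therefore at most $|F|-d=O(q^{0.42})$ of them contain more than one other point of $F$. At most $|S\triangle F|$ of them contain a point of $S\triangle F$ different from $b$. All remaining lines through $b$ meet $S$ exactly once. By (P1), $\Omega(q^{0.58})$ distinct lines through $b$ are rows of $\bH$. One of these meets $S$ exactly once, a contradiction.
\end{proof}

\section{The Pseudocodeword Redundancy of Reed--Muller Codes}\label{sec:rm}

Let $\cC=\RM(\ell,m)$ with $1\le\ell\le m-2$, and put $s=m-\ell$. The coordinate set is $\ff_2^m$, and
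\[
n=2^m,\qquad d=2^s,\qquad r=\sum_{i<s}\binom mi .
\]
An affine subspace of dimension $j$ is called a $j$-flat. The minimum-weight codewords are the $s$-flats. The $(\ell+1)$-flats are the minimum-weight words of $\cC^\perp$ and span it~\cite[Ch.~13]{MS}. They form a design of checks with $r_0=r$, $p=2/d$ and $\lambda=s$.

Here $\Delta<d$, and $\Delta$ is close to $d/2$ when $\ell$ and $s$ are large. So Theorem~\ref{thm:design} does not suffice, and we need more of the geometry.

\subsection{Vectors That Nearly Satisfy All Checks}

The constants in this subsection do not depend on $\ell$ or $m$.

\begin{lemma}\label{lem:set}
Let $\sigma>0$ be sufficiently small. If $\bigl||S|-d\bigr|\le\sigma d$ and $V(\one_S)\le\sigma$, then some $s$-flat $F$ satisfies $|S\triangle F|=O(\sqrt\sigma)\,d$.
\end{lemma}

\begin{proof}
Let $W$ be a uniformly random $\ell$-dimensional subspace. Let $n_i$ be the number of its $d$ cosets that contain $i$ points of $S$, and put $X=\sum_{i\ge1}(i-1)n_i=|S|-d+n_0$. The union of two distinct random cosets is a uniform block, so $\E[n_0n_1]=\binom d2V(\one_S)$. It follows that
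\begin{equation}\label{eq:Xn}
\E[Xn_1]\le2\sigma d^2 .
\end{equation}

Call $(a,b,c)\in S^3$ \emph{open} if $a+b+c\notin S$. The points of an open triple are distinct. Fix one, and condition on $a+b\in W$, an event of probability at least $1/(2d)$. We claim that with conditional probability at least $1/8$,
\begin{equation}\label{eq:event}
(c+W)\cap S=\{c\}\qquad\text{and}\qquad|(a+W)\cap S|\le19 .
\end{equation}
For $\ell=1$ this always holds. For $\ell\ge2$, generate $W$ by extending a random $(\ell-1)$-dimensional subspace $W'$ that contains $a+b$. We may assume $|S|\le9d/8$. Since $a+b+c\notin S$, each point of $S\setminus\{c\}$ lies in $c+W'$ with probability at most $1/(2d)$. So none does with probability at least $7/16$. The other half of $c+W$ is uniform among the $2d-1$ other cosets of $W'$, and misses $S$ with probability at least $7/16$. Also, $a+W$ contains on average at most $9/8$ points of $S\setminus\{a,b\}$, so the second condition in~\eqref{eq:event} fails with probability at most $1/16$. As $(7/16)^2-1/16>1/8$, the claim follows.

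For any $W$, at most $19Xn_1$ open triples satisfy $a+b\in W$ and~\eqref{eq:event}. By~\eqref{eq:Xn}, the fraction of triples that are open is thus at most $\kappa^2$, where $\kappa=C\sqrt\sigma$.

The rest is a standard argument of additive combinatorics, based on Freiman's observation about sets of doubling less than $3/2$ (see~\cite{TV}). Let
\[
P=\{z:|S\cap(S+z)|\ge(1-\kappa)|S|\}.
\]
By Markov's inequality, $a+b\in P$ for all but a fraction $\kappa$ of the pairs in $S^2$. So some $a\in S$ has $|(a+P)\cap S|\ge(1-\kappa)|S|$. Every $z\in P+P$ has $|S\cap(S+z)|\ge(1-2\kappa)|S|$, and these intersection sizes sum to $|S|^2$ over all $z$. Hence
\[
|P+P|\le|S|/(1-2\kappa)<\tfrac32|P| .
\]
For $z\in P+P$ this gives $|P\cap(P+z)|\ge2|P|-|P+P|>|P|/2$. Thus $P+z$ meets $P+z'$ whenever $z,z'\in P+P$, which shows that $P+P$ is a subspace. It contains $P$, because $0\in P$. The flat $F=a+P+P$ therefore satisfies $|S\triangle F|=O(\kappa)d$. Its size is a power of two, and so equals $d$ when $\sigma$ is small.
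\end{proof}

\begin{proposition}\label{prop:stable}
Let $\gamma>0$ be sufficiently small. Suppose that $0\le x\le B$ and
\[
\|x\|_1\le d,\qquad\|x\|_2^2\ge(1-\gamma)d,\qquad V(x)\le\gamma^4 .
\]
Then some $s$-flat $F$ satisfies $\|x-\one_F\|_1=O(\sqrt\gamma)\,d$.
\end{proposition}

\begin{proof}
Put $G=1/(1-\gamma)$ and $g(\theta)=(G/d)\sum_a\min(x_a,\theta)$ for $\theta\ge0$. This function is continuous and nondecreasing, with $g(0)=0$ and $g\le G$. Let $\alpha$ and $\beta$ be the largest solutions of $g(\alpha)=\alpha$ and $g(\beta)=2\beta$. Then $g(\theta)<\theta$ for $\theta>\alpha$, and $g(\theta)<2\theta$ for $\theta>\beta$. It follows that $\beta\le\alpha$, and then that $2\beta\le\alpha\le G$. Put $\tau=\alpha+2\beta$.

\emph{Step 1: little of $x$ lies above $\tau$.} Call $x(Y)$ the mass of a set $Y$. In any partition of $\cI$, the number of parts of mass at least $\theta$ is at most $(1-\gamma)d\,g(\theta)/\theta$. So in a partition into $d$ parts, at least a fraction $\gamma$ of the parts have mass at most $\alpha$. In a partition into $2d$ parts, at least a fraction $\gamma$ have mass at most $\beta$.

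Fix $a$ with $x_a>\tau$, and generate a uniform block $A$ through $a$ in three stages. Choose a random $(\ell-1)$-flat $A_0$ through $a$. Adjoin one of its $2d-1$ other translates at random, obtaining an $\ell$-flat $A_1$. Then adjoin one of the $d-1$ other translates of $A_1$.

Each $b\ne a$ lies in $A_0$ with probability at most $1/(2d)$. For $\theta>\beta$ we thus have
\[
\E\min\bigl(x(A_0\setminus\{a\}),\theta\bigr)\le(1-\gamma)g(\theta)/2<(1-\gamma)\theta .
\]
Letting $\theta$ decrease to $\beta$, we see that $x(A_0\setminus\{a\})\le\beta$ with probability at least $\gamma$. The flats $A_0$ and $A_1$ have mass greater than $\tau$, so they are not among the light parts found above. Hence the two adjoined flats have mass at most $\beta$ and at most $\alpha$, respectively, each with conditional probability at least $\gamma$. So $x(A\setminus\{a\})\le\tau$ with probability at least $\gamma^3$. Therefore $V(x)\ge p\gamma^3\sum_a(x_a-\tau)_+$, and
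\begin{equation}\label{eq:above}
\sum_a(x_a-\tau)_+\le\gamma d .
\end{equation}

\emph{Step 2: $\tau\le1+O(\gamma)$.} Let $y=\min(x,\tau)$. By~\eqref{eq:above}, $\|y\|_2^2\ge(1-O(\gamma))d$. Linear interpolation of the square function at $0,\beta,\alpha,\tau$ gives
\[
y_a^2\le(\tau+\alpha)y_a-(\tau-\beta)\min(y_a,\alpha)-\alpha\min(y_a,\beta).
\]
Summing over $a$, we obtain
\begin{align*}
(G/d)\|y\|_2^2&\le2(\alpha+\beta)G-(\alpha+\beta)\alpha-2\alpha\beta\\
&=G^2-(G-\alpha)^2-\beta(3\alpha-2G)\ \le\ G^2-G\beta/4 .
\end{align*}
The last inequality states that $(G-\alpha)^2\ge\beta(9G/4-3\alpha)$. This is trivial if $\alpha\ge3G/4$. Otherwise it follows from $\beta\le\alpha/2$, since the form $G^2-\frac{25}8G\alpha+\frac52\alpha^2$ is positive definite. We conclude that $\beta=O(\gamma)$ and $\tau\le G+2\beta\le1+O(\gamma)$.

\emph{Step 3: rounding to a set.} Let $z=\min(x,1)$. At most $d$ entries of $x$ exceed $1$, so Steps 1 and 2 give $\|x-z\|_1=O(\gamma)d$. Hence
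\[
(1-O(\gamma))d\le\|z\|_2^2\le\|z\|_1\le d ,
\]
and $\sum_az_a(1-z_a)=O(\gamma)d$. The set $S=\{a:x_a>1/2\}$ therefore satisfies $\|x-\one_S\|_1=O(\gamma)d$. It follows that $\bigl||S|-d\bigr|=O(\gamma)d$ and $V(\one_S)=O(\gamma)$. Now apply Lemma~\ref{lem:set}.
\end{proof}

\subsection{The Upper Bound}

\begin{theorem}\label{thm:rm}
For $1\le\ell\le m-2$, the code $\RM(\ell,m)$ has a parity-check matrix $\bH$ with at most
\[
\max\{n-k,\ Cd\log n\,\log^3d\}
\]
rows such that $\w^{\min}_{\AWGNC}(\bH)=d$. Moreover, every pseudocodeword of AWGNC pseudoweight $d$ is a multiple of a minimum-weight codeword.
\end{theorem}

\begin{proof}
Fix $\gamma$ so small that Proposition~\ref{prop:stable} yields $\|x-\one_F\|_1\le10^{-6}d$. We use the construction with $\varepsilon=\gamma^4/(4C_1)$, with $\cF$ consisting of $\varnothing$ and the at most $n^{s+1}$ flats of dimension $s$, and with $M=\Lambda dms^2/2$. Here the integer $\Lambda$ is a sufficiently large absolute constant. Then $D=\Lambda ms^2$ and $\delta=1/\Lambda$. By~\eqref{eq:rows}, the number of rows is $r$ if $\Lambda dms^3\le r$, and is less than $2\Lambda dms^3$ otherwise.

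\emph{Step 1: two further properties.} We may require that the following hold for every $s$-flat $F$.
\begin{enumerate}
\item[(R1)] If $p|T|\le1/40$, then at least $D|T|/40$ members $A$ of $\cR_1$ meet $T$ in exactly one point $a$ and satisfy $|A\cap F|=2\cdot\one_F(a)$.
\item[(R2)] If $T\subseteq F$ and $|T|\le d/2$, then at least $D|T|/8$ members of $\cR_1$ meet $F$ in exactly two points, exactly one of which lies in $T$.
\end{enumerate}
Indeed, let $U$ be the direction space of $F$, and let $A=a+W$ be a uniform block through $a$. A given nonzero linear functional lies in $W^\perp$ with probability $\pi=(2^{s-1}-1)/(n-1)$, and two distinct ones both do so with probability at most $\pi^2$. Note that $1/4\le2^\ell\pi\le1/2$.

If $a\in F$, then with probability at least $1/2$ we have $W^\perp\cap U^\perp=\{0\}$, and so $|A\cap F|=2$. By symmetry, the second point is then uniform in $F\setminus\{a\}$. If $a\notin F$, then $2^{\ell-1}$ functionals in $U^\perp$ separate $a$ from $F$. By inclusion--exclusion, one of them lies in $W^\perp$ with probability at least $1/8-1/128>1/9$, and then $A\cap F=\varnothing$. In either case, $A$ contains a second point of $T$ with probability at most $p|T|$.

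Summing over $a\in T$, the counts in (R1) and (R2) have $\mu\ge D|T|/20$ and $\mu\ge D|T|/4$, respectively. There are at most $n^{s+1+j}$ pairs $(F,T)$ with $|T|=j$. By~\eqref{eq:tails}, both properties hold with probability at least $3/4$ when $\Lambda$ is large. So they can be achieved together with (P1)--(P4).

\emph{Step 2: locating a codeword.} Let $x\in\cK(\bH)$ satisfy $\|x\|_1=d$ and $\|x\|_2^2\ge d$. We must show that $x=\one_F$ for an $s$-flat $F$. Put $\bar x=\min(x,B)\in\cK(\bH)$. Lemmas~\ref{lem:large} and~\ref{lem:round}, both applied with the empty set, give
\[
\|x-\bar x\|_1\le C\delta d,\qquad\|\bar x\|_2^2\ge(1-C\delta)d,\qquad V(\bar x)\le\gamma^4/2+C_1\delta/\varepsilon^2 .
\]
For large $\Lambda$, Proposition~\ref{prop:stable} applies to $\bar x$. So there is an $s$-flat $F$ for which $u=|x-\one_F|$ has $\|u\|_1\le2\cdot10^{-6}d$. Let $\varphi=x(\cI\setminus F)$.

\emph{Step 3: $\|u\|_1\le50\varphi$.} For a row $A$ with $A\cap F=\{a,b\}$, the inequalities~\eqref{eq:cone} give
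\begin{equation}\label{eq:edge}
|x_a-x_b|\le x(A\setminus F).
\end{equation}
Let $x^*$ be a median of the values of $x$ on $F$. Apply (R2) to the sets $\{a\in F:x_a>\theta\}$ for $\theta>x^*$ and $\{a\in F:x_a<\theta\}$ for $\theta<x^*$, and integrate over $\theta$. With~\eqref{eq:edge} and (P1), this yields
\[
\frac D8\sum_{a\in F}|x_a-x^*|\le\sum_{A\in\cR_1}x(A\setminus F)\le3D\varphi .
\]
Thus $\sum_{a\in F}|x_a-x^*|\le24\varphi$. As $x(F)=d-\varphi$, we get $d|x^*-1|\le25\varphi$. Therefore $\|u\|_1\le24\varphi+25\varphi+\varphi$.

\emph{Step 4: $\|u\|_2^2\le\|u\|_1/50$.} Let $v=1/100$ and $T=\{a:u_a>v\}$. By Step 2, $p\|u\|_1\le v/640$, so $p|T|\le1/640$. Consider a row $A$ supplied by (R1), with $A\cap T=\{a\}$. If $a\notin F$, then $u=x$ on $A$. If $a\in F$, then~\eqref{eq:edge} applies. In both cases $u(A\setminus T)\ge u_a>v$. Lemma~\ref{lem:level} with $t=1$ now gives $|T|\le C\delta\|u\|_1$. Together with Lemma~\ref{lem:large}, we obtain
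\[
\|u\|_2^2\le v\|u\|_1+B^2|T|+\sum_{u_a>B}u_a^2\le\Bigl(\frac1{100}+C\delta\Bigr)\|u\|_1\le\frac{\|u\|_1}{50}
\]
for large $\Lambda$.

By Steps 3 and 4,
\[
d\le\|x\|_2^2=d-2\varphi+\|u\|_2^2\le d-\varphi .
\]
Hence $\varphi=0$, and Step 3 gives $x=\one_F$.
\end{proof}

The last assertion of the theorem has an operational meaning~\cite{XF}. For the fixed matrix $\bH$, the ratio of the error probabilities of LP decoding and maximum-likelihood decoding tends to $1$ as the signal-to-noise ratio tends to infinity.

\begin{corollary}\label{cor:rm}
Let $m$ be sufficiently large and $5\log m\le\ell\le m-3$, that is, $8\le d\le n/\log^5n$. Let $\cC$ be $\RM(\ell,m)$, or any linear subcode of it with the same minimum distance. Then
\[
\rho_{\AWGNC}(\cC)=\rho_{\BEC}(\cC)=n-\dim\cC .
\]
\end{corollary}

\begin{proof}
For $\RM(\ell,m)$ itself, by~\eqref{eq:chain} and Theorem~\ref{thm:rm} it suffices to check that $r/d\ge Cms^3$. If $s>\ell$, then $r\ge n/2$, so $r/d\ge2^{\ell-1}\ge m^5/2$.

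If $s\le\ell$, put $j=\min(s-1,5)$. Count the subsets of $\{1,\dots,m\}$ that consist of any subset of the first $s-1-j$ elements and exactly $j$ of the others. This gives
\[
r/d\ge2^{-6}\binom{\lceil m/2\rceil}{j}=\Omega(m^j).
\]
That is enough, since $j\ge2$ for $3\le s\le6$, and $j=5$ for $s>6$.

For a subcode, extend the rows to a basis of its dual. This can only shrink the fundamental cone.
\end{proof}

A polar code of length $2^m$ and minimum distance $2^s$ is a subcode of $\RM(m-s,m)$. The corollary therefore covers all sufficiently long polar codes with $8\le d\le n/\log^5n$, for any choice of frozen positions.

\subsection{A Lower Bound for Small Orders}

Neither restriction on $\ell$ in Corollary~\ref{cor:rm} can simply be dropped. For $\ell=m-2$ we have $\rho_{\BEC}=2m-1>r$ by~\cite{Etzion}. For small $\ell$ we have the following bound.

\begin{theorem}\label{thm:lower}
If $\ell\ge1$ and $s=m-\ell$ is sufficiently large, then $\rho_{\BEC}(\RM(\ell,m))\ge(d\ln s)/12$. In particular, for fixed $\ell\ge1$ the ratio $\rho_{\BEC}/(n-k)$ tends to infinity with $m$.
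\end{theorem}

\begin{proof}
Let $\bH$ have $R$ rows and stopping distance $d$. Fix an $(s+1)$-dimensional subspace $Y$, and replace each row by its intersection with $Y$. The affine hyperplanes of $Y$ are codewords, so every row meets each of them in an even number of points. Consequently a nonempty row $A$ has at least four points, and its affine hull has dimension $\kappa(A)\ge2$.

If $F$ is a hyperplane of $Y$ and $a\in F$, then $F\setminus\{a\}$ is not a stopping set. By parity, some row $A$ meets $F$ in exactly two points, one of which is $a$. Say that $A$ \emph{serves} $a$ if this happens for some $F$. The pairs $A\cap F$ are restrictions of affine functions to $A$, so their span has a basis of at most $\kappa(A)+1$ such pairs. Thus $A$ serves at most $2\kappa(A)+2\le3\kappa(A)$ points. By averaging, some $a\in Y$ satisfies
\[
\sigma:=\sum_{A\text{ serves }a}\frac1{\kappa(A)}\le\frac{3R}{2d}.
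\]
It suffices to prove $\sigma\ge(\ln s)/8$, so assume $\sigma\le\ln s$. After a translation, $a=0$.

Let $\xi$ be a uniformly random linear functional on $Y$. Whenever $\xi\ne0$, some row serving $0$ meets $\ker\xi$ in exactly two points. For a given such row $A$, this has probability at most $3\kappa(A)2^{-\kappa(A)}$, because the second point is served by $A$ and determines $\xi$ on $A$.

Let $N(y)$ be the number of rows serving $0$ with $\kappa(A)\le y$, and choose two nonzero points in each of them. With probability at least $4^{-N(y)}$ the functional $\xi$ vanishes at all chosen points. In that case each of these rows meets $\ker\xi$ in at least three points. Hence, for $y\ge3$,
\[
4^{-N(y)}\le2^{-s-1}+\sum_{\substack{A\text{ serves }0\\ \kappa(A)>y}}3\kappa(A)2^{-\kappa(A)}\le2^{-s-1}+3\sigma y^22^{-y}.
\]
For large $s$ and $\sqrt s\le y\le s$, the right side is at most $2^{-y/2}$, so $N(y)\ge y/4$. Therefore
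\[
\sigma=\int_0^\infty\frac{N(y)}{y^2}\,dy\ge\int_{\sqrt s}^s\frac{dy}{4y}=\frac{\ln s}8 .\qedhere
\]
\end{proof}

\subsection{Comparison}

The computations in~\cite{ZFS} showed that the types of pseudocodeword redundancy differ for short codes. For the two families considered here we obtain the following picture.

\begin{itemize}
\item For Reed--Muller codes in the range of Corollary~\ref{cor:rm}, $\rho_{\BEC}=\rho_{\AWGNC}=n-k$, while $\rho_{\maxfrac}=\infty$.

(The vector $(2^{\ell+1}-1,1,\dots,1)$ from~\cite[Lemma~3.1]{ZSF} lies in the cone of every parity-check matrix. Its max-fractional weight is $\Delta<d$.)

\item For Reed--Muller codes of fixed order $\ell\ge1$, both $\rho_{\BEC}$ and $\rho_{\AWGNC}$ lie between $\Omega(n\log\log n)$ and $O(n\log^4n)$. We have not determined their order of growth.

\item For $\PG(2,q)$ with $q=2^h$ large, $\rho_{\BEC}=3^h+1$, while $\rho_{\maxfrac}=n=4^h+2^h+1$.

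(Summing~\eqref{eq:cone} over the lines through a point shows that the $n$ lines suffice. Conversely, the lines are the only nonzero dual codewords of weight at most $q+1$~\cite{AK}. If the line through $a$ and $b$ is not a row, then the vector with $x_a=q$, $x_b=0$ and all other entries $1$ is a pseudocodeword of max-fractional weight $d-1/q$.)

For the AWGNC, Theorem~\ref{thm:pg} gives pseudoweight $(1-o(1))d$ with $n-k$ rows. We have not decided whether $d$ itself can be reached.
\end{itemize}

\end{document}
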